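\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\mB}{m_{\rm B}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ath}{\operatorname{artanh}}

\title{Deep attention over noisy examples: the depth needed to generalize from a fixed exponential Hopfield memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An exponential Hopfield memory on $N$ neurons holds $M$ unlabelled examples, of quality $r$, of each of $K$ random archetypes. We ask how many archetypes can be learnt by the best network that reads this fixed memory through $L$ layers of $H$ softmax attention heads. Computation between layers is unrestricted, the heads have inverse-polynomial precision, and $M,L,H$ are polynomially bounded. Suppose that the cue has fixed quality, that $L$ and $r^2N$ are at least a power of $N$, and that $HL$ is smaller than $r^{-2}$ by a power of $N$. We prove that the capacity then obeys
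\[
\ln K_{\max}\asymp\min\big\{L\,r\sqrt{N\ln N},\ r^2N\big\},
\]
independently of $H$. Above this load no network improves on its cue. Below it, one head per layer with negative feedback is asymptotically as accurate as the Bayes estimator that knows the labels. When the cue is itself a fresh example and $M\ge r^{-4}$, a corresponding law holds up to a logarithm, with $L^{3/2}$ in place of $L$.
\end{abstract}

\section{Introduction}

Steep interactions raise the storage capacity of the Hopfield network \cite{Hopfield} from linear to polynomial \cite{KH} and then to exponential in the number of neurons \cite{Demircigil,LM}. The update of the exponential model is softmax attention \cite{Ramsauer}, so these results are also statements about transformers. Storage, however, is easier than learning. In the learning problem of \cite{Concept,Supervised} the memory contains only noisy examples, and the network must combine many of them to recover an archetype that was never stored.

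Alemanno \cite{Source} recently analysed one attention step in this problem and found a conflict between selecting and averaging. The softmax must be cold enough to single out one class among $K$. If it is too cold, it condenses on one example, like a random energy model \cite{Derrida}. For a cue of the same quality $r$ as the examples, his signal-to-noise analysis leaves a usable temperature only when
\begin{equation}\label{eq:one}
\ln K\lesssim r^2\sqrt{2N\ln M/(1-r^2)},
\end{equation}
far below the storage capacity. In his simulations, iterating the update leads to a training example unless the dataset is very informative.

This leaves three questions. $(i)$ Is the scale $\sqrt N$ in \eqref{eq:one} a defect of one update rule, or does it constrain every shallow network that reads the examples through a softmax? $(ii)$ Can depth lift it, and at what rate? $(iii)$ Can additional heads do the work of additional layers?

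We answer them for networks in which the keys stay fixed and the precision is inverse-polynomial. Take a cue of fixed quality $q$, and a load for which
\[
L_c=\frac{\ln K}{qr\sqrt{N\ln N}}
\]
is at least a power of $N$. Then $L_c$ is a critical depth (Theorem \ref{thm:main}). With $o(L_c/\ln N)$ layers, each head is worth at most one training example, whatever is computed between the layers. With a large multiple of $L_c$ layers, one head per layer is worth the whole labelled class. This remains true up to a sharp ultimate load, of order $\ln K\asymp r^2N$, beyond which no network of polynomial size improves on the cue. When the examples are so faint that one example per head is useless, the logarithm of the capacity is therefore proportional to the depth and does not depend on the width (Corollary \ref{cor:law}). Section \ref{sec:fresh} treats a cue as faint as the examples. All these results are proved, without a Gaussian or annealed approximation.

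The closest earlier work is \cite{Source}, from which we take the model, the conflict between selection and condensation, and the names of the regimes. Generalization in other dense memories is studied in \cite{Cowsik,Hetero}. In \cite{Smart}, depth denoises a context by moving the keys, a mechanism that our model excludes. Lower bounds for transformers on combinatorial tasks have been derived from communication complexity and parallel computation \cite{SHT1,SHT2,CPW}. Our bound is closer in spirit to oracle bounds on rounds of convex optimization \cite{Nemirovski} and on score queries for diffusion sampling \cite{XunPrice}. There the difficulty is to find a hidden direction or noise level, while here the class is easy to find and the difficulty is to average it. Our construction subtracts each answer from the query, an idea that recalls unlearning \cite{HFP} and herding \cite{Welling}. Other borrowed tools are credited where they are used.

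\section{Setting}\label{sec:setting}

The data are those of \cite{Source}. We call \emph{cue} the corrupted archetype given to the network, and \emph{query} any vector that the network sends to an attention head.

\begin{definition}[Dataset and cue]
The archetypes $\xi^1,\dots,\xi^K$, $K\ge2$, are independent and uniform on $\{\pm1\}^N$. The keys are $\eta_i^{\mu a}=\xi_i^\mu\chi_i^{\mu a}$, for $a\in[M]=\{1,\dots,M\}$, and the cue is $\sigma_i=\xi_i^1\chi_i^0$. The signs $\chi$ are independent, with $\E\chi_i^{\mu a}=r>0$ and $\E\chi_i^0=q>0$. We write $\xi=\xi^1$ and call $\eta^a=\eta^{1a}$ the \emph{examples}. The other keys are the \emph{wrong keys}.
\end{definition}

\begin{definition}[Attention networks]\label{def:net}
A head answers a query $u\in\R^N$ with
\begin{equation}\label{eq:head}
y=\frac{\sum_{\mu,a}e^{u\cdot\eta^{\mu a}}\eta^{\mu a}}{\sum_{\mu,a}e^{u\cdot\eta^{\mu a}}}+\delta g,
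\end{equation}
where $g$ is a fresh standard Gaussian vector. A network of depth $L$ and width $H$ makes $H$ queries in each of $L$ layers and then outputs $\hat\xi\in\{\pm1\}^N$. Its queries and output are arbitrary measurable functions of the parameters, the cue, private randomness, and the answers of earlier layers.
\end{definition}

\begin{definition}[Observables]
The \emph{optimal overlap} $m^*$ is the supremum of $N^{-1}\E\,\hat\xi\cdot\xi$ over networks of depth $L$ and width $H$. For a set $S$ of examples let $\pi^S=\E[\xi\mid\sigma,(\eta^a)_{a\in S}]$. The \emph{Bayes overlap} of $n$ labelled examples is $\mB(n)=\E|\pi_1^{[n]}|$, with additional examples drawn if $n>M$. It is attained by $\sgn\pi^{[n]}$. Finally,
\[
I(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),\qquad
L_c(p)=\frac{\ln K}{pr\sqrt{N\ln N}},\qquad L_c=L_c(q).
\]
\end{definition}

Throughout, $\eps\in(0,1/10)$ and $A\ge2$ are fixed and $N\to\infty$. The other parameters may depend on $N$, subject to the \emph{standing assumptions}
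\begin{equation}\label{eq:standing}
q,r\le1-\eps,\qquad q^2r^2N\ge N^\eps,\qquad M,L,H\le N^A,\qquad\delta=N^{-A}.
\end{equation}
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\eps$ and $A$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. We pass to subsequences when distinguishing cases, and we use $x^2/2\le I(x)\le x^2$ freely.

Definition \ref{def:net} covers all temperatures and all learned linear projections. Indeed, a head with matrices $W_Q,W_K,W_V$ acting on a state $h$ makes the query $u=W_K^\top W_Qh$ and multiplies the answer by $W_V$. Residual connections, normalizations and feed-forward blocks of any size are covered too. Networks that modify the keys, embed them nonlinearly or attach positions to them are not. The noise $\delta g$ models $O(\ln N)$ digits of precision. Some such limit is needed, since one exact real number can encode the whole dataset.

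The noise also gives a \emph{coupling principle}. Two Gaussians of covariance $\delta^2\mathrm{Id}$ differ in total variation by at most the distance between their means divided by $\delta$. Consider two rules for computing the noiseless answers. Suppose that, along the run driven by one of them, the distances between their answers sum to $o(\delta)$ w.h.p. Coupling the answers one at a time then makes the two runs coincide w.h.p.

\section{Depth and load}\label{sec:main}

The scale $L_c$ has a simple origin. A query $\beta\sigma$ selects the correct class once $\beta qrN$ is of order $\ln K$. The logits of that class then lie in an interval of length of order $\beta\sqrt{N\ln N}\asymp L_c\ln N$. A head sees only the top $O(\ln N)$ of this interval, and a layer can level only the part that it sees. The statements below make this picture precise, first as a limitation and then as a construction. They are collected in Theorem \ref{thm:main}.

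\begin{lemma}[labelled examples]\label{lem:bayes}
The function $\mB$ is non-decreasing, $q=\mB(0)\le m^*\le\mB(M)$, and $\mB(n)\ge1-2e^{-nr^2/2}$. For $n'\ge n$,
\begin{equation}\label{eq:cont}
\big(\mB(n')-\mB(n)\big)^2\le\E\big(\pi_1^{[n']}-\pi_1^{[n]}\big)^2\le2(n'-n)\min\{r^2,(n+1)^{-1}\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claims follow from the optimality of the Bayes rule, the independence of the wrong keys from the correct class, and Hoeffding's inequality for the majority vote. Let $\iota_j$ be the mutual information between $\xi_1$ and $\eta_1^j$ given $\sigma_1,\eta_1^1,\dots,\eta_1^{j-1}$. The examples are conditionally i.i.d., so $\iota_j$ is non-increasing. Also $\iota_1\le I(r)\le r^2$ and $\sum_j\iota_j\le\ln2$. Hence $\iota_j\le\min\{r^2,1/j\}$. By Pinsker's inequality the middle term of \eqref{eq:cont} is at most $2\sum_{n<j\le n'}\iota_j$.
\end{proof}

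Let $P_0$ be the uniform law on the cube, and let $Z_0(u)$ be the sum of $e^{u\cdot\eta}$ over the wrong keys.

\begin{lemma}[wrong keys]\label{lem:back}
With probability at least $1-e^{-N^2}$, every halfspace $G$ contains at least $\frac12(K-1)P_0(G)-8N^2$ wrong keys.
\end{lemma}

\begin{proof}
The keys $\eta^{\mu1}$, $\mu>1$, are i.i.d.\ uniform. If the stated bound is positive, Chernoff's inequality shows that it fails with probability at most $e^{-2N^2}$. Halfspaces cut out at most $2^{N^2}$ subsets of the cube \cite{Cover}.
\end{proof}

\begin{definition}[Truncated runs]
Let $b=(4A+2)\ln N$. For $S\subseteq[M]$ put
\[
t_S(u)=\max\big\{\ln Z_0(u),\ \max_{a\in S}u\cdot\eta^a\big\}.
\]
An example $a\in S$ is \emph{visible} to $u$ if $u\cdot\eta^a\ge t_S(u)-b$. In the run $\mathcal R(S)$ of a network, the sums in \eqref{eq:head} contain only the wrong keys and the examples of $S$ visible to the query. All these runs share the cue, the private randomness and the noise.
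\end{definition}

Invisible examples have total weight at most $Me^{-b}$, so deleting them moves an answer by at most $2\sqrt NMe^{-b}=o(\delta/HL)$. By the coupling principle we may replace the true run by $\mathcal R([M])$. Induction over the layers gives a \emph{deletion property}: removing examples that are not visible in the first $\ell$ layers changes neither those layers nor the queries of layer $\ell+1$.

\begin{proposition}[ultimate load]\label{prop:cross}
If $\ln K\ge(1+\eps)NI(qr)$, then $m^*=q+o(1)$.
\end{proposition}

\begin{proof}
For a query $u$ of $\mathcal R(\emptyset)$, the halfspace $G=\{x:u\cdot x\ge\ln Z_0(u)-b\}$ contains at most $e^b$ wrong keys. On the event of Lemma \ref{lem:back}, $P_0(G)\le N^C/K$. Given all the inputs of $\mathcal R(\emptyset)$, each example has a law $P_\sigma$ with density $\prod_i(1+qr\sigma_ix_i)$ relative to $P_0$. Under $P_\sigma$, the logarithm of this density has mean $NI(qr)$ and is a sum of independent terms of size $O(qr)$. Hoeffding's inequality gives
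\[
P_\sigma(G)\le e^{(1+\eps/2)NI(qr)}P_0(G)+e^{-cNq^2r^2}\le e^{-c'N^\eps}.
\]
Thus w.h.p.\ no example lies in any of these halfspaces, and $\mathcal R([M])$ coincides with $\mathcal R(\emptyset)$. The latter has expected overlap at most $q$.
\end{proof}

The next lemma bounds the shell around a union of halfspaces. Results of this type are due to Nazarov \cite{Nazarov} for Gaussian measure, and to Kane \cite{Kane} and O'Donnell, Servedio and Tan \cite{OST} on the cube. We need biased coordinates, arbitrary coefficients, and a bound proportional to the measure of the union. Appendix \ref{app:shell} gives a direct proof of this version.

\begin{lemma}[thin shells]\label{lem:shell}
Let $x$ have independent $\pm1$ entries with $|\E x_i|\le1-\eps$. Let $b,k>0$, $\zeta\in(0,1/2)$ and $t_1,\dots,t_H\in\R$. Suppose that $u_1,\dots,u_H\in\R^N$ satisfy
\begin{equation}\label{eq:spread}
\sum_i\min\{u_{j,i}^2/b^2,\,1\}\ge k .
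\end{equation}
Put $V=\bigcup_j\{u_j\cdot x>t_j\}$ and $V^+=\bigcup_j\{u_j\cdot x\ge t_j-b\}$. If $\kappa:=48\eps^{-1}\sqrt{2\ln(H/\zeta)/k}\le1$, then
\[
\PP(V^+\setminus V)\le\kappa\,\PP(V)+6\zeta .
\]
\end{lemma}

The width enters $\kappa$ only through its logarithm. This is why the exponent in the following bound contains $L$ and not $HL$.

\begin{proposition}[what $L$ layers can see]\label{prop:conv}
Let $n\ge HL$ be an integer and $p=\min\{1,\sqrt{q^2+nr^2}\}$. If $L_c(p)/\ln N\to\infty$, then
\begin{equation}\label{eq:conv}
m^*\le\mB(n)+\frac{HL}{n+1-HL}\Big(N^{CL/L_c(p)}-1\Big)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{prop:cross} and Lemma \ref{lem:bayes} we may assume $\ln K\le2q^2r^2N$ and $n\le r^{-2}\ln N$. The hypothesis and \eqref{eq:standing} give $\ln K\ge N^{\eps/2}$. Set
\[
\zeta=N^{-2A-2},\qquad \sqrt k=\frac{\ln K}{16\,b\,pr\sqrt N}.
\]
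Then $k=o(\ln K)$. The number $\kappa$ of Lemma \ref{lem:shell} satisfies $\kappa\asymp\ln N/L_c(p)\to0$ and $\kappa\ge c/\sqrt N$. We \emph{abort} a run at the end of the first layer by which more than $n$ different examples have been visible. For a query $u$, let $u'$ be the vector obtained by setting to zero the entries with $|u_i|>b$.

\emph{Step 1: a few selected examples carry little information.} This is a sample-compression argument, as in \cite{LW}. Fix $S$ with $|S|\le n$. Given the inputs of $\mathcal R(S)$, the entries of $\xi$ are independent with means $\pi_i^S$. Let $v$ be the output of $\mathcal R(S)$, or the part $u'$ of one of its queries, and let $\tau=C\sqrt{n\ln N}$. The inequalities
\begin{equation}\label{eq:comp}
v\cdot(\xi-\pi^S)\le\tau\|v\|,\qquad
\|\pi^S\|_1\le N\mB(n)+\tau\sqrt N,\qquad
\|\pi^S\|^2\le4N(q^2+nr^2)
\end{equation}
each fail with probability at most $e^{-\tau^2/2}$. The first two follow from Hoeffding's inequality. The third follows from Chernoff's inequality, since the $\pi_i^S$ are i.i.d., $\E(\pi_i^S)^2\le q^2+2nr^2$ by \eqref{eq:cont}, and $r^2N\ge N^\eps$. There are at most $(M+1)^n$ sets $S$. For large $C$, therefore, \eqref{eq:comp} holds for all $S$ and $v$ outside an event of probability $\zeta/2$.

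By the deletion property, every query made before abortion, in any run, is a query of some $\mathcal R(S)$ with $|S|\le n$. Combining \eqref{eq:comp} with the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:align}
u'\cdot\xi\le3p\sqrt N\,\|u'\|
\end{equation}
for all such queries. Likewise, a run that is not aborted has overlap at most $\mB(n)+2\tau/\sqrt N=\mB(n)+o(1)$. It remains to bound the probability that $\mathcal R([M])$ is aborted.

\emph{Step 2: a query that sees the class must be spread.} Call $u$ \emph{spread} if it satisfies \eqref{eq:spread}. Suppose that $u$ is not spread and satisfies \eqref{eq:align}. Then $B=\{i:|u_i|>b\}$ has fewer than $k$ elements, and $\|u'\|\le b\sqrt k$. Write $\Sigma=\sum_{i\in B}|u_i|$. The halfspace $\{u\cdot x\ge\Sigma\}$ has uniform measure at least $2^{-k-1}\ge K^{-1/3}$. On the event of Lemma \ref{lem:back} it contains at least $\sqrt K$ wrong keys, so
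\[
\ln Z_0(u)-b\ge\Sigma+\tfrac12\ln K-b>\Sigma+\tfrac14\ln K .
\]
Now let $x$ be a fresh example of $\xi$. By \eqref{eq:align} and Hoeffding's inequality,
\[
u\cdot x\le\Sigma+u'\cdot x\le\Sigma+4pr\sqrt N\,\|u'\|\le\Sigma+\tfrac14\ln K,
\]
except with probability $e^{-p^2r^2N/2}\le\zeta$. So $x$ would be visible with probability at most $\zeta$.

\emph{Step 3: counting visible examples.} Leave out the last example and consider $\mathcal R^-=\mathcal R([M-1])$. Let $V_\ell$ and $V_\ell^+$ be the sets of Lemma \ref{lem:shell} formed from the queries $u$ of its layer $\ell$, with thresholds $t_{[M-1]}(u)$. Both are empty if the run was aborted earlier. Put $U_\ell=\bigcup_{s\le\ell}V_s^+$, $U_0=\emptyset$, and
\[
X_\ell=M\,\PP(\eta^M\in U_\ell),\qquad Y_\ell=M\,\PP(\eta^M\in V_\ell^+\setminus V_\ell).
\]
The runs $\mathcal R^-$ and $\mathcal R([M])$ agree until example $M$ becomes visible. It first does so in layer $\ell$ exactly when $\eta^M\in V_\ell^+\setminus U_{\ell-1}$.

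Say that an example \emph{wins} a query if its logit is strictly larger than those of all other examples. If $\eta^M\in V_\ell\setminus U_{\ell-1}$, then example $M$ wins a query in layer $\ell$ of $\mathcal R([M])$. A layer has at most $H$ winners and the examples are exchangeable, so this event has probability at most $H/M$. Consequently
\[
M\,\PP(\eta^M\in V_\ell)\le X_{\ell-1}+H,\qquad X_\ell\le X_{\ell-1}+H+Y_\ell .
\]

Condition on $\xi$ and on all the inputs of $\mathcal R^-$. Then $\eta^M$ is a fresh example. Outside an event of probability $\zeta$, which does not involve $\eta^M$, the conclusion of Lemma \ref{lem:back} holds and the queries of $\mathcal R^-$ satisfy \eqref{eq:align}. Apply Lemma \ref{lem:shell} to the spread queries of layer $\ell$ and Step 2 to the others. Averaging gives
\[
Y_\ell\le\kappa(X_{\ell-1}+H)+M(H+7)\zeta\le2\kappa(X_{\ell-1}+H)\le2\kappa\Big(HL+\sum_{s<\ell}Y_s\Big).
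\]
By induction, $\sum_{\ell\le L}Y_\ell\le HL\big((1+2\kappa)^L-1\big)\le HL\big(N^{CL/L_c(p)}-1\big)$.

This sum bounds the expected number of examples that become visible without ever winning. There are at most $HL$ winners, so abortion requires at least $n+1-HL$ such examples. Markov's inequality gives \eqref{eq:conv}.
\end{proof}

The rate of one example per head can be attained without any adaptivity.

\begin{proposition}[one example per head]\label{prop:look}
Let $\ln K\le(1-\eps)NI(qr)$ and $T\le r^{-2}\ln^2N$, and suppose that $T/M$ tends to $0$ or to $\infty$. There are $T$ queries, depending only on the cue, such that w.h.p.\ the sign of each answer is the example of largest logit. The set $S$ of examples so obtained has size $(1-o(1))\min\{T,M\}$ w.h.p., and $\sgn\pi^S$ has expected overlap at least $\mB(\min\{T,M\})-o(1)$.
\end{proposition}

\begin{proof}
Convexity and the bound $xI'(x)\le CI(x)$ on $[0,1-\eps]$ give a constant $c_0>0$ with $I((1-c_0)qr)\ge(1-\eps/2)I(qr)$. By the inequalities of Chernoff and Hoeffding, w.h.p.
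\begin{equation}\label{eq:sep}
\max_{\mu>1,\,a}\sigma\cdot\eta^{\mu a}\le(1-c_0)qrN,\qquad
\max_a|\sigma\cdot\eta^a-qrN|\le C\sqrt{N\ln N}.
\end{equation}
Choose disjoint blocks $B_1,\dots,B_T$ of $\lceil\ln^2N\rceil$ coordinates, and put
\[
u_j=\beta\big(\sigma+\sqrt N\ln N\,\mathbf 1_{B_j}+v\big).
\]
Here $v$ is a generic vector with $\|v\|_1\le1$, which removes ties between points of the cube. We take $\beta$ so large that the sign of each answer is w.h.p.\ the key of largest logit. By \eqref{eq:sep}, that key is an example, and it maximizes $X_a^j=\sum_{i\in B_j}\eta_i^a$ over $a\in[M]$.

Given $\xi$, apply Lemma \ref{lem:shell} with $H=b=1$, $k=|B_j|$ and $\zeta=N^{-A-1}$ to $X_a^j$, with threshold $\max_{a'\ne a}X_{a'}^j$. At most one example exceeds its threshold. Summing over $a$ shows that the maximum is tied with probability at most $\kappa+6M\zeta=o(1)$. The blocks are independent and the examples exchangeable, so each example lies in $S$ with probability at least $1-e^{-(1-o(1))T/M}$. Since $|S|\le\min\{T,M\}$, the claim on $|S|$ follows.

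The examples are distinct vectors w.h.p., so repetitions can be discarded. By Hoeffding's inequality and a union bound, w.h.p.\ $\sgn\pi^S$ has overlap at least $\mB(|S|)-C\sqrt{T\ln N/N}$ for all sets of size at most $T$ at once. Now use \eqref{eq:cont}.
\end{proof}

To do better, a network must undo the condensation. The next lemma shows that it is enough to lower each logit in proportion to its attention weight. It is deterministic and is proved in Appendix \ref{app:melt}.

\begin{lemma}[levelling the logits]\label{lem:melt}
Let $T\to\infty$, $1<\lambda\le T^{1/8}$ and $T\ln\lambda\ge4\Delta$. Put $\lambda_t=\lambda$ for $t\le T$ and $\lambda_t=1$ for $T<t\le2T$. Let $z^1\in[-\Delta,\Delta]^M$, $w^t=\operatorname{softmax}(z^t)$ and $M_t=\|w^t\|^{-2}$. Suppose that, uniformly in $a$ and $t\le2T$,
\[
z_a^{t+1}=z_a^t-\gamma_tw_a^t+o(1),\qquad\gamma_t=(1+o(1))\lambda_tM_t .
\]
Then $\max_{t\le2T}M_t=(1-o(1))M$.
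\end{lemma}

\begin{proposition}[negative feedback]\label{prop:deep}
If $\ln K\le(1-\eps)NI(qr)$ and $L\ge C\max\{L_c,N^{\eps/4}\}$, a network of width one has expected overlap $\mB(M)-o(1)$. If moreover $Mr^2\ge\ln^2N$, such a network outputs $\xi$ exactly w.h.p., without knowing $M$.
\end{proposition}

\begin{proof}
We use only three properties of the wrong keys: there are at most $KN^A$ of them, each is uniform, and they are jointly independent of $\xi$, the cue and the examples. We may therefore increase $K$ and assume $L_c\ge N^{\eps/4}$. By \eqref{eq:standing} this respects the bound on the load. Powers of $\ln N$ are now negligible against powers of $L_c$, and
\begin{equation}\label{eq:scales}
L_c^2\le\ln K\le r^2N .
\end{equation}

\emph{The network.} Split the coordinates into $\lceil16/\eps\rceil$ groups of nearly equal size. We make one pass for each group $R$, to estimate $\xi$ on $R$. During the pass a second group $F$ carries the feedback. The remaining set $Q$, of size at least $(1-\eps/4)N$, carries the cue. A set written as a subscript means that the other entries are replaced by zero.

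The function $\psi(\beta)=\beta qr-\ln\cosh\beta$ is concave, with $\psi(0)=0$ and $\psi(\ath(qr))=I(qr)$. Hence the choice
\begin{equation}\label{eq:beta}
\beta=\frac{\ln K}{(1-\eps)NI(qr)}\,\ath(qr)
\quad\text{gives}\quad
|Q|\,\psi(\beta)\ge(1+\eps/2)\ln K .
\end{equation}
The first query is $u_1=\beta\sigma_Q$. Since $\beta\le C\ln K/(qrN)$, w.h.p.\ all the logits $u_1\cdot\eta^a$ lie within $\Delta=C_0L_c\ln N$ of $\beta qr|Q|$. Take $\lambda=L_c^{1/8}$ and $T=\lceil C_1L_c\rceil$, with $C_1\ge1$ large enough that $T\ln\lambda\ge4\Delta$. Choose disjoint blocks $B_1,\dots,B_{2T}\subseteq F$ of a common size $d\asymp N/L_c$. By \eqref{eq:scales}, $dr^2\ge cL_c$.

Let $y$ be the answer to $u_t$, and write $B=B_t$. With $\lambda_t$ as in Lemma \ref{lem:melt}, the network computes
\begin{equation}\label{eq:update}
D_t=\frac{\|y_B\|^2-dr^2}{d(1-r^2)},\qquad
u_{t+1}=u_t-\frac{\lambda_t\,y_B}{\|y_B\|^2-dr^2}.
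\end{equation}
If $D_t\le r^2/\ln^2N$, the pass stops early, without this update. Otherwise it ends after $2T$ layers. The network keeps the answer of a layer $t_*$ at which $D_t$ is smallest. All the passes together use $O(L_c)$ layers.

\emph{One layer.} We first analyse a pass with the wrong keys removed. Let $w=w^t$ be the attention weights of $u_t$, and put $s=\|w\|=M_t^{-1/2}$. These weights are independent of all the data and noise on the unused block $B$. For $i\in B$,
\[
\xi_iy_i=r+Z_i,\qquad Z_i=\sum_aw_a(\chi_i^{1a}-r)+\delta\xi_ig_i .
\]
Given the past, different coordinates $i\in B$ are independent. The variable $Z_i$ is centred and subgaussian with variance proxy $s^2+\delta^2$, where $\delta^2\le N^{-A}s^2$. Moreover $\E Z_i^2=(1-r^2)s^2+\delta^2$ and $\E Z_i\chi_i^{1a}=(1-r^2)w_a$. Put $\vartheta=\sqrt{\ln N/(dr^2)}\le C\sqrt{\ln N/L_c}$. Bernstein's inequality shows that w.h.p., for all $t$ and $a$,
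\begin{align}
D_t&=s^2+O\big(s(r+s)r\vartheta\big),\label{eq:D}\\
\frac{y_B\cdot\eta^a}{d(1-r^2)}&=\frac{r^2}{1-r^2}+w_a+O\big((r+s)r\vartheta\big).\label{eq:dot}
\end{align}
If $s<r/(2\ln N)$, then \eqref{eq:D} makes the pass stop. Otherwise $D_t=(1+o(1))/M_t$. In particular, an early stop implies $r^2M_{t_*}\ge\frac14\ln^2N$.

Whenever the update is made, \eqref{eq:dot} gives
\begin{equation}\label{eq:logit}
u_{t+1}\cdot\eta^a=u_t\cdot\eta^a-\frac{\lambda_tr^2}{(1-r^2)D_t}-\frac{\lambda_t}{D_t}\,w_a+O(\lambda\vartheta\ln^2N).
\end{equation}
The second term on the right is common to all the examples and does not affect their weights. The last term is $o(1)$. After the common shifts are removed, Lemma \ref{lem:melt} applies with $\gamma_t=\lambda_t/D_t$. Hence, w.h.p.,
\begin{equation}\label{eq:alt}
r^2M_{t_*}\ge\tfrac14\ln^2N\qquad\text{or}\qquad M_{t_*}=(1-o(1))M .
\end{equation}

\emph{Readout.} Let $y$ be the answer kept. Its weights are independent of all the data and noise on $R$, and we condition on them. For $i\in R$ the network outputs the sign of
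\[
\hat h_i=\sigma_i\ath q+My_i\ath r .
\]
If $Mr^2\to\infty$, then $r^2M_{t_*}\to\infty$ by \eqref{eq:alt}, and $\PP(\xi_iy_i\le r/2)\le e^{-cr^2M_{t_*}}$. The overlap therefore tends to one. If $Mr^2\ge\ln^2N$, a union bound shows that the simpler output $\sgn y_i$ is correct for every $i$.

If $Mr^2$ is bounded, the second case of \eqref{eq:alt} holds. With $\bar\eta=M^{-1}\sum_a\eta^a$,
\[
\E(y_i-\bar\eta_i)^2=(1-r^2)\big(M_{t_*}^{-1}-M^{-1}\big)+\delta^2=o(1/M).
\]
Replacing $y_i$ by $\bar\eta_i$ turns $\hat h_i$ into the Bayes field $h_i=\ath\pi_i^{[M]}$. Thus $\E|\hat h_i-h_i|=o(1)$. The loss in overlap is $\E[(\sgn h_i-\sgn\hat h_i)\tanh h_i]\le2\E|\hat h_i-h_i|=o(1)$.

\emph{Restoring the wrong keys.} By \eqref{eq:logit}, each update lowers the mean logit of the examples by at most $C\lambda\ln^2N$. Each update also adds a vector of squared norm at most $C\lambda^2\ln^4N/(dr^2)$, on a new block. By \eqref{eq:scales}, throughout the pass,
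\[
\ln\sum_ae^{u_t\cdot\eta^a}\ge\beta qr|Q|-o(\ln K),\qquad\|(u_t)_F\|^2=o(\ln K).
\]
These queries are independent of the wrong keys. Averaging over the wrong keys alone,
\[
\E\,Z_0(u_t)\le KN^A\prod_i\cosh u_{t,i}\le K^{1+o(1)}(\cosh\beta)^{|Q|}.
\]
By \eqref{eq:beta} and Markov's inequality, w.h.p.\ the wrong keys would receive total weight at most $K^{-\eps/3}$ at every query. This is smaller than every power of $1/N$, so the coupling principle transfers the result to the true run.
\end{proof}

\begin{theorem}[three regimes]\label{thm:main}
Assume \eqref{eq:standing}, $q\ge\eps$ and $L_c\ge N^\eps$.
\begin{itemize}
\item[(i)] \emph{Crosstalk.} If $\ln K\ge(1+\eps)NI(qr)$, then $m^*=q+o(1)$.
\item[(ii)] \emph{Prototype.} If $\ln K\le(1-\eps)NI(qr)$ and $L\ge CL_c$, then $m^*=\mB(M)+o(1)$ for every $H\ge1$.
\item[(iii)] \emph{Memorization.} If $L\le cL_c$, then $m^*\le\mB(\lceil N^\eps HL\rceil)+o(1)$. If $L=o(L_c/\ln N)$, then
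\[
m^*\le\mB\big(\min\{HL,M\}\big)+o(1).
\]
This last bound is attained if also $\ln K\le(1-\eps)NI(qr)$ and $HL/M$ tends to $0$ or to $\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Propositions \ref{prop:cross} and \ref{prop:deep} and Lemma \ref{lem:bayes}. For (iii), note that $L_c(p)\ge\eps L_c$ whenever $p\le1$. With $n=\lceil N^\eps HL\rceil$ and $c$ small, the second term of \eqref{eq:conv} is $O(N^{-\eps/2})$.

If $L=o(L_c/\ln N)$, then $\theta=N^{CL/(\eps L_c)}-1\to0$. Take $n=\lfloor(1+\sqrt\theta)HL\rfloor$. The second term of \eqref{eq:conv} is at most $\sqrt\theta$, and $\mB(n)=\mB(HL)+o(1)$ by \eqref{eq:cont}. Also $m^*\le\mB(M)$.

For attainment we use Proposition \ref{prop:look}. If $r^2\min\{HL,M\}$ is bounded, take $T=\min\{HL,\lceil M\ln N\rceil\}$. If it diverges, take $T=o(\min\{HL,M\})$ with $Tr^2\to\infty$ slowly, which gives overlap $1-o(1)$.
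\end{proof}

\begin{corollary}[capacity law]\label{cor:law}
Assume \eqref{eq:standing}, $q\ge\eps$, $L\ge N^\eps$ and $HL\le N^{-2\eps}r^{-2}$. Put
\[
\Lambda=\min\big\{L\,r\sqrt{N\ln N},\ r^2N\big\}.
\]
If $\ln K\le c\Lambda$, then $m^*=\mB(M)+o(1)$. If $\ln K\ge C\Lambda$, then $m^*=q+o(1)$.
\end{corollary}

\begin{proof}
The first claim is Proposition \ref{prop:deep}. In the second, either $\ln K\ge2r^2N$ and Proposition \ref{prop:cross} applies, or $L_c\ge CL$ and Theorem \ref{thm:main}(iii) applies. In the latter case $\mB(\lceil N^\eps HL\rceil)=q+o(1)$ by \eqref{eq:cont}.
\end{proof}

The corollary includes the regime usually studied in Hebbian learning from examples, where $M$ is large and the dataset entropy $\rho=(1-r^2)/(Mr^2)$ is fixed. There the central limit theorem shows that $\mB(M)-q$ stays bounded away from zero, so the two conclusions are distinct. Also $\ln M\asymp\ln N$, so each layer contributes an amount of order $qr\sqrt{N\ln M}$ to $\ln K_{\max}$. This is the one-step scale \eqref{eq:one}, with the quality of the cue in place of one factor $r$.

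For instance, take $q=1/2$, $r=N^{-0.4}$, $M=\lceil N^{0.8}\rceil$ and $\ln K\sim N^{0.2}/10$. Then $L_c\asymp N^{0.1}/\sqrt{\ln N}$. A network with $CL_c$ layers of one head is asymptotically Bayes optimal. A network with $cL_c$ layers gains nothing over its cue, even with $N^{0.69}$ heads in each layer.

\begin{remark}[shallow networks]\label{rem:shallow}
The proof of the sharper upper bound in Theorem \ref{thm:main}(iii) uses only $L_c(1)\gg L\ln N$. Under \eqref{eq:standing} alone, therefore,
\[
\ln K\gg L\,r\sqrt N\ln^{3/2}N\quad\Longrightarrow\quad m^*\le\mB(HL)+o(1).
\]
This includes the setting of \cite{Source}, with $q=r$ and $M$ fixed. Up to logarithms, beyond the scale $\sqrt N$ of \eqref{eq:one} no network of bounded depth extracts more than one example's worth of information per head.
\end{remark}

\begin{remark}[the obstacle is the softmax]
Suppose that $\ln K\le(1-\eps)NI(qr)$. By \eqref{eq:sep}, the keys with $\sigma\cdot\eta\ge(1-c_0/2)qrN$ are w.h.p.\ exactly the examples. One head that averaged the keys above a threshold would therefore attain $\mB(M)$. The depth $L_c$ is a cost of the exponential weights, and not of identifying the class.
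\end{remark}

\section{A fresh example as cue}\label{sec:fresh}

When $q=r\to0$, the network can improve its cue. The majority of $T$ retrieved examples has quality of order $r\sqrt T$, which divides the critical depth by $\sqrt T$. Used directly, this cue would select the very examples from which it was made. They must first be hidden.

\begin{theorem}[three-halves law]\label{thm:fresh}
Assume \eqref{eq:standing}, $q=r$, $M\ge r^{-4}$, $L\ge N^\eps$ and $HL\le N^{-\eps}r^{-2}$. Put
\[
\Lambda'=H^{1/2}L^{3/2}\,r^2\sqrt{N\ln N}.
\]
If $\ln K\le c\min\{\Lambda',r^4N\}$, some network outputs $\xi$ exactly w.h.p. If $\ln K\gg\Lambda'\ln N$ or $\ln K\ge2r^4N$, then $m^*\to0$.
\end{theorem}

\begin{proof}
The assumptions imply $r\le N^{-\eps}$. If $\ln K\ge2r^4N$, use Proposition \ref{prop:cross}. If $\ln K\gg\Lambda'\ln N$, use Proposition \ref{prop:conv} with $n=2HL$. Then $p\le r\sqrt{3HL}$ and $L_c(p)\gg L\ln N$, so $m^*\le\mB(2HL)+o(1)$. This tends to zero by \eqref{eq:cont}.

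For the construction, split the coordinates into two halves. Our propositions apply to each half after a slight change of $\eps$ and $A$. We recover $\xi$ on the second half in at most $L/2$ layers, and then exchange the halves.

Apply Proposition \ref{prop:look} on the first half, with $T=H\lfloor L/4\rfloor=o(M)$ queries. The heads return whole examples, but which examples they return is determined by the first half. Keep the first $T'$ distinct ones, where $T'$ is the largest odd integer below $T/2$. Their majority on the second half is a cue $\sigma'$, of some quality $q'$. As a function of $r$, this quality vanishes at zero and has derivative
\[
T'\binom{T'-1}{(T'-1)/2}\Big(\frac{1-r^2}4\Big)^{(T'-1)/2}.
\]
The derivative is of order $\sqrt{T'}$ while $r^2T'\le1$. Hence $q'\asymp r\sqrt{HL}$.

Next draw a uniform sign pattern on $j=\lceil\log_2(T\ln N)\rceil$ fixed coordinates of the first half. With probability at least $1-1/\ln N$, none of the kept examples matches it. Given $\xi$ and the pattern, the number $M'$ of matching examples is binomial, with mean at least $M((1-r)/2)^j\ge cM/(T\ln N)$. Thus $M'r^2\ge N^{\eps/2}$ w.h.p. Add a sufficiently large multiple of the pattern to every later query. By the coupling principle, this removes all non-matching keys from the memory.

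Condition on the pattern and on the first half of all the data. On the second half, the memory now consists of $M'$ independent examples and at most $KM$ uniform wrong keys. Given $\xi$, the cue $\sigma'$ is independent of these keys. Proposition \ref{prop:deep} applies, since its proof requires nothing more of the wrong keys. The load condition follows from $\ln K\le cr^4N$. The new critical depth is at most $CL\ln K/\Lambda'$. For small $c$, therefore, $L/4$ further layers recover the second half of $\xi$ exactly w.h.p.
\end{proof}

\section{Conclusions and outlook}

We have determined, up to a constant factor, the depth needed to generalize from a fixed softmax memory of faint examples with a cue of fixed quality. The converse rests on a bound for the shell around a union of halfspaces. The construction rests on a feedback rule that levels the logits of the selected class.

\paragraph{For Hopfield networks.} $(i)$ The exponential memory supports Bayes-optimal learning without labels up to $\ln K=(1-\eps)NI(qr)$, which is an exponential load for fixed $q$ and $r$. No network of polynomial size in our model passes $(1+\eps)NI(qr)$. $(ii)$ The dynamics that achieves this differs in sign from ordinary retrieval. Retrieval moves the query towards the answer, while \eqref{eq:update} moves it away, and the archetype is read from the answer once the weights have spread out.

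\paragraph{For attention layers.} $(i)$ Well below the critical depth, a head is worth at most one training example. This holds for every choice of linear projections, so training them cannot change it. $(ii)$ Under the assumptions of Corollary \ref{cor:law}, heads cannot replace layers. Width becomes sufficient only when there are enough heads to fetch the required examples one by one. $(iii)$ With a faint cue, width helps by improving the cue (Theorem \ref{thm:fresh}).

\medskip
Several points remain open. The constants $c$ and $C$ do not match, and we do not know the exact overlap at all depths between $L_c/\ln N$ and $CL_c$. Theorem \ref{thm:fresh} leaves a logarithmic gap and requires $M\ge r^{-4}$, so it does not cover a fresh cue at fixed $\rho$. Our construction uses a new block of coordinates in each layer to obtain independence, and we have not analysed feedback on all coordinates at once. Finally, it would be useful to know how much depth can be saved when the keys attend to one another before the cue arrives.

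\appendix

\section{Proof of Lemma \ref{lem:shell}}\label{app:shell}

By continuity there are $s_j\ge b$ with $\sum_i\min\{u_{j,i}^2/s_j^2,1\}=k$. Put $v_j=u_j/s_j$, and let $a_j$ be $v_j$ with each entry clipped to $[-1,1]$. Then $\|a_j\|^2=k$. Define
\[
f(x)=\max_j\,(u_j\cdot x-t_j)/s_j,
\]
and let $J=J(x)$ be the first maximizing index. We have $V=\{f>0\}$ and $V^+\setminus V\subseteq\{-1\le f\le0\}$.

Let $\varphi(z)=(1+e^{-z})^{-1}$. Then $\varphi'\le\varphi$ and $|(\ln\varphi')'|\le1$. The second property implies that, for $a\in[0,1]$ and $z'\ge z+2a$,
\begin{equation}\label{eq:phi}
\varphi(z')-\varphi(z)\ge(1-e^{-2a})\max\{\varphi'(z),\varphi'(z')\}\ge\tfrac a2\max\{\varphi'(z),\varphi'(z')\}.
\end{equation}

Fix $i$ and all coordinates other than $x_i$. Write $f^\pm$, $v^\pm$, $a^\pm$ for the values of $f$, $v_{J,i}$, $a_{J,i}$ at $x_i=\pm1$. Since $f$ is a maximum of affine functions, $2v^-\le f^+-f^-\le2v^+$. In particular $a^-\le a^+$. We claim that
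\begin{equation}\label{eq:edge}
\varphi(f^+)a^+-\varphi(f^-)a^-\ge\tfrac12\max_\pm\,\varphi'(f^\pm)(a^\pm)^2 .
\end{equation}
If $a^-<0<a^+$, this follows from $\varphi\ge\varphi'$ and $|a^\pm|\le1$. If $a^-\ge0$, then $f^+\ge f^-+2a^-$ and $D:=\max_\pm\varphi'(f^\pm)\le\varphi(f^+)$. Using \eqref{eq:phi}, the left side of \eqref{eq:edge} is
\[
\varphi(f^+)(a^+-a^-)+\big(\varphi(f^+)-\varphi(f^-)\big)a^-
\ge D\big(a^+-a^-+\tfrac12(a^-)^2\big)\ge\tfrac12D\,(a^+)^2 .
\]
The case $a^+\le0$ reduces to this one by reversing the sign of $x_i$.

Every function $F$ on the cube satisfies $\E[(x_i-\E x_i)F]=\frac12(1-(\E x_i)^2)\,\E[F^+-F^-]$. Apply this to $F=\varphi(f)a_{J,i}$, use \eqref{eq:edge}, and sum over $i$. With $\Phi=\E\varphi(f)$ and $\Phi'=\E\varphi'(f)$, we obtain
\[
\tfrac\eps4\,k\,\Phi'\le\E\big[\varphi(f)\,a_J\cdot(x-\E x)\big]\le\E[\varphi(f)Y],\qquad Y=\max_j\,a_j\cdot(x-\E x).
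\]
Hoeffding's lemma gives $\E e^{\theta Y}\le He^{\theta^2k/2}$ for $\theta>0$. Jensen's inequality for the probability measure $\varphi(f)\,d\PP/\Phi$, followed by optimization over $\theta$, gives $\E[\varphi(f)Y]\le\Phi\sqrt{2k\ln(H/\Phi)}$. Consequently $\Phi'\le\kappa\Phi/12$ whenever $\Phi\ge\zeta$.

On $\{f\le0\}$ we have $\varphi(f)\le2\varphi'(f)$, so $\Phi\le\PP(V)+2\Phi'$. If $\Phi\ge\zeta$, these two inequalities and $\kappa\le1$ give $\Phi'\le\kappa\PP(V)/6$. If $\Phi<\zeta$, then $\Phi'<\zeta$. Finally $\varphi'\ge1/6$ on $[-1,0]$, so $\PP(V^+\setminus V)\le6\Phi'$. \qed

\section{Proof of Lemma \ref{lem:melt}}\label{app:melt}

Put $f_t=M_t/M\in(0,1]$, and measure the height of the logits by
\[
\Psi_t=\tfrac12\ln\Big(\frac1M\sum_ae^{2z_a^t}\Big).
\]
Then
\[
\Psi_{t+1}-\Psi_t=\tfrac12\ln\Big(M_t\sum_a(w_a^t)^2e^{-2\gamma_tw_a^t}\Big)+o(1).
\]
The elementary bounds $we^{-2\gamma w}\le(2e\gamma)^{-1}$ and $w^2e^{-2\gamma w}\le(e\gamma)^{-2}$ yield
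\begin{equation}\label{eq:Psi}
\Psi_{t+1}-\Psi_t\le-\max\big\{\tfrac12\ln(2e\lambda_t),\ 1+\ln\lambda_t+\tfrac12\ln f_t\big\}+o(1).
\end{equation}

\emph{The first $T$ steps.} By \eqref{eq:Psi}, each step lowers $\Psi$ by at least $\frac12\ln\lambda$. Since $\Psi_1\le\Delta$, we get $\Psi_{T+1}\le-\Delta$.

Call $a$ \emph{good} if $\gamma_tw_a^t\le T^{3/4}$ for all $t\le T$. We have $\sum_a(\gamma_tw_a^t)^2=\gamma_t^2/M_t\le2\lambda^2M$. The fraction of indices that are not good is therefore at most $2\lambda^2T/T^{3/2}\le2T^{-1/4}$.

Since $w_a^t=e^{z_a^t-\Psi_t}/\sqrt{MM_t}$, we also have $\gamma_tw_a^t\le2\lambda e^{z_a^t-\Psi_t}$. For a good index there are thus two possibilities at each step. If $z_a^t\le\Psi_t-T^{3/4}$, its logit changes by $o(1)$. Otherwise
\[
z_a^{t+1}\ge\Psi_t-2T^{3/4}-o(1)\ge\Psi_{T+1}-2T^{3/4}-o(1).
\]
As $z_a^1\ge-\Delta\ge\Psi_{T+1}$, induction gives $z_a^{T+1}\ge\Psi_{T+1}-o(T)$, uniformly over the good indices.

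\emph{The last $T$ steps.} Let $\Gamma_t$ be $\Psi_t$ minus the mean of $z_a^t$ over the good indices. We have just shown that $\Gamma_{T+1}\le o(T)$, and Jensen's inequality gives $\Gamma_t\ge-1$. For $t>T$, the mean over the good indices falls by at most $f_t+o(1)$ in one step. For $0<f\le1$,
\[
\max\big\{\tfrac12\ln(2e),\ 1+\tfrac12\ln f\big\}-f\ge\tfrac14(1-f).
\]
For $f\le1/2$ this follows from the first term. For $f\ge1/2$ it follows from the second, because $\frac12\ln f\ge-(1-f)\ln2$. Hence \eqref{eq:Psi} gives
\[
\Gamma_{t+1}\le\Gamma_t-\tfrac14(1-f_t)+o(1).
\]
Summing over $T<t\le2T$ yields $\sum_t(1-f_t)=o(T)$. Some $f_t$ is therefore $1-o(1)$. \qed

\end{document}
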